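\documentclass[reqno,11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\ve}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\na}{\nabla}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{prop}[Thm]{Proposition}
\newtheorem{lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[Thm]{Definition}
\newtheorem{rem}[Thm]{Remark}
\numberwithin{equation}{section}

\title[Asymptotic-preserving training for the Boltzmann equation]
{Asymptotic-Preserving Training of Physics-Informed Neural Networks for Smooth Hard-Sphere Boltzmann Flows}
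\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that stochastic gradient descent trains a physics-informed neural network to the solution of the nonlinear hard-sphere Boltzmann equation at a cost independent of the Knudsen number $\ve$. The periodic initial datum is smooth, nonnegative, rapidly decaying and of positive density, and may be arbitrarily far from equilibrium. The result holds for all small $\ve$ on any compact time interval where the Euler flow is smooth, and for all $\ve\in(0,1]$ on a short interval. We use a two-layer \texttt{tanh} network with heavy-tailed initialization inside a two-scale micro-macro ansatz, and a residual loss with a sufficiently strong exponential weight in time. Each step samples two collisions. After $n$ steps at any width $m\ge n^{2/3}$, the averaged parameters give a weighted $L^2$ error $O(n^{-1/4})$ with high probability, initial layer included. After the layer, the $O(\ve)$ non-equilibrium part, which carries the viscous stress and heat flux, is obtained with error $O(\ve n^{-1/8})$. The constants depend on the datum and the final time, but not on $\ve$.
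\end{abstract}
\maketitle

\section{Introduction}

A physics-informed neural network (PINN) solves a differential equation by running a gradient method on the squared residual \cite{RPK}. For the Boltzmann equation this is an appealing prospect. The unknown depends on seven variables, or more if the data are uncertain, and the collision integral can be sampled instead of discretized.

The second obstacle in kinetic computation is stiffness. The collision term carries the inverse of the Knudsen number $\ve$, and asymptotic-preserving (AP) schemes \cite{Jin} are designed so that their cost does not grow as $\ve\to0$. For neural networks, the AP property has been formulated as a property of the loss \cite{JMW}: a small loss should imply a small error, uniformly in $\ve$. This says nothing about the cost of making the loss small.

Abdo, Chai, Hu and Yang \cite{ACHY} analyzed PINNs for the Boltzmann equation near a global Maxwellian at $\ve=1$. They showed that networks with small loss exist and estimated the error in terms of the loss. They also proved the AP property of a micro-macro loss for a linear collision operator in the diffusive scaling. Their work leads to three questions. Does training find an accurate network? Can it do so for the nonlinear equation, far from equilibrium, with an amount of work independent of $\ve$? Can the non-equilibrium part be obtained without resolving $\ve$, which their estimate requires? We answer all three affirmatively for smooth flows in the compressible Euler scaling.

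\subsection{Preliminaries}
We consider
\begin{equation}\label{eq:B}
\pa_tf+\xi\cdot\na_xf=\frac1\ve Q(f,f),\qquad f(0)=f_0,\qquad (t,x,\xi)\in[0,T]\times\TT^d\times\R^3,
\end{equation}
with $0<\ve\le1$. Here $\TT=\R/2\pi\mathbb Z$, $d\ge3$, and $\xi\cdot\na_x=\sum_{i=1}^3\xi_i\pa_{x_i}$. The variables $x_4,\dots,x_d$, if present, are parameters on which the datum depends. The hard-sphere collision operator is
\[
Q(f,h)=\frac12\int_{\R^3\times S^2}|\xi-\xi_*|\,(f'h'_*+f'_*h'-fh_*-f_*h)\,d\xi_*d\omega,\qquad
\xi',\xi'_*=\frac{\xi+\xi_*}2\pm\frac{|\xi-\xi_*|}2\omega ,
\]
where $f'=f(\xi')$, $f_*=f(\xi_*)$, and so on. The measures $d\omega$ and $dx$ have total mass one.

Let $\jb\xi=(1+|\xi|^2)^{1/2}$. The space $L^2_q$ has norm $|h|_q=\|\jb\xi^qh\|_{L^2(\R^3)}$ and inner product $(\cdot,\cdot)_q$. We write $\|h\|_q$ for the $L^2(\TT^d)$ norm of $|h|_q$, and $\|\cdot\|$ for the $L^2(\TT^d)$ norm of a function of $x$. The class $\cS$ consists of the smooth functions of $(x,\xi)$, or of $(t,x,\xi)$, all of whose derivatives decay uniformly faster than any power of $\xi$. Set
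\[
\psi=(1,\xi,|\xi|^2/2),\qquad \Pi h=\int_{\R^3}\psi h\,d\xi,\qquad
M[U]=\frac{\rho}{(2\pi\vartheta)^{3/2}}e^{-|\xi-\mathsf v|^2/2\vartheta},
\]
where $U=(\log\rho,\mathsf v,\log\vartheta)\in\R^5$. We denote by $\dot M[U]$ the derivative in $U$. The map $U\mapsto\Pi M[U]$ is a diffeomorphism onto an open set. The following facts are classical \cite{CIP}.

\begin{prop}\label{prop:classical}
Let $M=M[U]$ and $L_Uh=2Q(M,h)$.
\begin{enumerate}
\item $\Pi Q(f,h)=0$, and $Q$ commutes with translations in $\xi$.
\item $M'M'_*=MM_*$. Hence $Q(M,M)=0$ and $L_U(\dot M[U]V)=0$ for $V\in\R^5$.
\item The operator $\widetilde L_U=M^{-1/2}L_UM^{1/2}$ is self-adjoint on $L^2$ and bounded from $L^2_{1/2}$ to $L^2_{-1/2}$. Its kernel is spanned by the components of $\psi M^{1/2}$. If $\mathbf P$ is the orthogonal projection onto the kernel, then $(\widetilde L_Uh,h)_0\le-c|h-\mathbf Ph|_{1/2}^2$. The constants are uniform for bounded $U$.
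\end{enumerate}
\end{prop}

\subsection{PINNs for the multiscale Boltzmann equation}
To treat the initial layer and the fluid regime together, put
\[
\tau=\frac{\ve}{\ve+t},\qquad \sigma=\ve+\tau^2,\qquad b=\frac\ve\sigma,\qquad s=t+1-\tau .
\]
The stretched time $s$ runs over $[0,s_T]$ with $s_T\le T+1$. The function $b$ is increasing, and
\begin{equation}\label{eq:clock}
\frac{dt}{ds}=b\in(0,1),\qquad \frac{d\tau}{ds}=b-1,\qquad \Big|\frac{d\sigma}{ds}\Big|\le2\sigma^{1/2},\qquad \sigma\le2,\qquad \sigma|_{s=0}\ge1 .
\end{equation}
With $\cD=\pa_s+b\,\xi\cdot\na_x$, equation \eqref{eq:B} becomes $\cD f=\sigma^{-1}Q(f,f)$.

\smallskip\noindent\textbf{The network.}
The input is
\[
y(t,x,\xi)=\big(t,\tau,\cos x,\sin x,\xi/\jb\xi\big)\in\Omega:=[0,T]\times[0,1]\times[-1,1]^{2d+3}\subset\R^D,\qquad D=2d+5 .
\]
A function $\Phi=(\Phi^0,\Phi^1,\Phi^2):\Omega\to\R^5\times\R\times\R$ defines a pair $\Lambda\Phi=(U,G)$ by
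\begin{equation}\label{eq:ansatz}
U=\Phi^0(y(t,x,0)),\qquad G=\jb\xi^{-20}\big(\ve\,\Phi^1+\tau^2\Phi^2\big)(y(t,x,\xi)).
\end{equation}
A pair $u=(U,G)$ represents the distribution $f_u=M[U]+G$. We take
\[
\cN_\theta=\frac1{\sqrt m}\sum_{j=1}^ma_j\varphi_{w_j},\qquad \varphi_w(y)=\tanh(w\cdot(y,1)),\qquad \theta=(a_j,w_j)_{j\le m}\in(\R^7\times\R^{D+1})^m,
\]
and write $u_\theta=(U_\theta,G_\theta)=\Lambda\cN_\theta$ and $f_\theta=f_{u_\theta}$. The initial parameter $\theta_0$ has $a_j=0$ and independent weights $w_j^0$ with density $p(w)\propto\jb w^{-N}$, where $N=D+18$. Training thus starts at the standard global Maxwellian.

\smallskip\noindent\textbf{Residuals and errors.}
Write $f_0=M[U_0]+G_0$ with $\Pi G_0=0$. The \emph{PDE residual}, the \emph{constraint residual} and the \emph{initial residual} are
\[
\cR_i[u]=\cD f_u-\sigma^{-1}Q(f_u,f_u),\qquad \cR_c[u]=\sigma^{-1}\Pi G,\qquad \cR_t[u]=(U(0)-U_0,\,G(0)-G_0).
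\]
Throughout, $k=10$. For $\lambda\ge1$ the \emph{generalization error} is given by
\begin{equation}\label{eq:EG}
\cE_G[u]^2=\int_0^{s_T}e^{-\lambda s}\big(\|\cR_i\|_{k-1/2}^2+\lambda\|\cR_c\|^2\big)ds+\|U(0)-U_0\|^2+\|G(0)-G_0\|_k^2 .
\end{equation}
It is a Hilbert norm of $\cR=(\cR_i,\cR_c,\cR_t)$, and we write $\cE_G[u]=\|\cR[u]\|_Y$. Decompose the exact solution as $f^\ve=M[U^\ve]+G^\ve$ with $\Pi G^\ve=0$, and let $u^\ve=(U^\ve,G^\ve)$. The \emph{total error} and the \emph{non-equilibrium error} are defined by
\[
\cE[u]=\sup_{0\le t\le T}\|f_u-f^\ve\|_k,\qquad \cE_\perp[u]^2=\int_0^{s_T}\sigma^{-2}\|G-G^\ve\|_{k-1/2}^2\,ds .
\]
We abbreviate $\cE[u_\theta]$ to $\cE[\theta]$, and similarly for the other errors.

\smallskip\noindent\textbf{The algorithm.}
Let $\varpi\propto\jb\xi^{-4}$ be a probability density on $\R^3$. Draw independently $s,x,\omega_1,\omega_2$ uniformly and $\xi,\xi^1,\xi^2$ from $\varpi$. For $l=1,2$, use $(\xi_*,\omega)=(\xi^l,\omega_l)$ to form
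\[
\widehat\cR_i^l=\cD f_\theta-\frac{|\xi-\xi_*|}{\sigma\varpi(\xi_*)}\big(f_\theta'f'_{\theta*}-f_\theta f_{\theta*}\big),\qquad
\widehat\cR_c^l=\frac{\psi(\xi_*)G_\theta(\xi_*)}{\sigma\varpi(\xi_*)} .
\]
By independence, the sampled loss
\begin{equation}\label{eq:sample}
\begin{aligned}
\widehat\cJ(\theta)={}&s_Te^{-\lambda s}\Big(\frac{\jb\xi^{2k-1}}{\varpi(\xi)}\widehat\cR_i^1\widehat\cR_i^2+\lambda\widehat\cR_c^1\cdot\widehat\cR_c^2\Big)\\
&+|U_\theta(0,x)-U_0(x)|^2+\frac{\jb\xi^{2k}}{\varpi(\xi)}|G_\theta(0,x,\xi)-G_0(x,\xi)|^2
\end{aligned}
\end{equation}
has mean $\cJ(\theta):=\cE_G[\theta]^2$. We run stochastic gradient descent on both layers, with a fresh sample at each step, and average the parameters:
\begin{equation}\label{eq:sgd}
\theta_{j+1}=\theta_j-\eta\na\widehat\cJ_j(\theta_j),\qquad \bar\theta=\frac1n\sum_{j=0}^{n-1}\theta_j .
\end{equation}
There is no projection, clipping, regularization or velocity cutoff. For fixed $d$, a step uses $O(m)$ operations and one evaluation of $(U_0,G_0)$.

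\subsection{Main results}

\begin{defn}
A nonnegative solution $f^\ve$ of \eqref{eq:B} is \emph{$K$-regular} if $u^\ve=\Lambda\Psi$ for some $\Psi$ with $\|\Psi\|_{C^N(\Omega)}\le K$.
\end{defn}

For fixed $\ve$, every nonnegative solution in $\cS$ with positive density is $K$-regular for some $K$ (Remark~\ref{rem:inputs}).

\begin{Thm}[Convergence of training]\label{thm:train}
There are constants $\lambda_0\ge1$ and $c,C>0$, depending only on $d$, $T$ and $K$, with the following property. Let $\ve\in(0,1]$ and let $f^\ve$ be a $K$-regular solution of \eqref{eq:B}. Let $0<\zeta\le1/2$, $n\ge1$, and
\begin{equation}\label{eq:hyper}
\lambda\ge\lambda_0,\qquad m\ge n^{2/3},\qquad 0<\eta\le\frac{c}{\lambda\sqrt{n\log(1/\zeta)}} .
\end{equation}
Then, with probability at least $1-\zeta-Cm^{-1/4}$, the output of \eqref{eq:sgd} obeys
\begin{equation}\label{eq:main}
\cE_G[\bar\theta]\le\frac{C}{\sqrt{\eta n}},\qquad \cE[\bar\theta]+\cE_\perp[\bar\theta]^2\le\frac{Ce^{\lambda(T+1)/2}}{\sqrt{\eta n}} .
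\end{equation}
\end{Thm}

\begin{Thm}[Asymptotic-preserving training]\label{thm:AP}
Let $f_0\in\cS$ be nonnegative, with $\int f_0\,d\xi>0$ on $\TT^d$. Suppose that the compressible Euler system
\begin{equation}\label{eq:euler}
\Pi(\pa_t+\xi\cdot\na_x)M[U^E]=0,\qquad U^E(0)=U_0,
\end{equation}
has a solution $U^E\in C^\infty([0,T]\times\TT^d;\R^5)$. Then there are $\ve_0\in(0,1]$ and $K$ such that for every $\ve\le\ve_0$, equation \eqref{eq:B} has a unique solution $f^\ve$ in $L^\infty_{t,x}L^2_{10}$. It is $K$-regular, and $\sup|U^\ve-U^E|\le K\ve$. Consequently, the conclusion of Theorem~\ref{thm:train} holds for all $\ve\le\ve_0$ with $\lambda_0,c,C$ depending only on $f_0$ and $T$. If $T$ is small enough, depending on $f_0$, one can take $\ve_0=1$.
\end{Thm}

With $\lambda=\lambda_0$, fixed $\zeta$ and the largest admissible step size, $\cE[\bar\theta]=O(n^{-1/4})$. Accuracy $\delta$ therefore takes $O(\delta^{-4})$ steps and $O(\delta^{-8/3})$ neurons. The same width, step size and loss weight serve for all $\ve\le\ve_0$, and the moments of $f_{\bar\theta}$ approximate the Euler flow to $O(n^{-1/4}+\ve)$. Moreover $\sigma\le2\ve$ for $t\ge\sqrt\ve$, and $dt\le ds$, so that
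\begin{equation}\label{eq:flux}
\frac1\ve\Big(\int_{\sqrt\ve\le t\le T}\|G_{\bar\theta}-G^\ve\|_{k-1/2}^2\,dt\Big)^{1/2}\le2\cE_\perp[\bar\theta]=O(n^{-1/8}).
\end{equation}
The viscous stress and the heat flux are moments of $G^\ve$ of size $O(\ve)$. By \eqref{eq:flux} they are learned on their own scale, even when $\ve$ is far smaller than the total error.

\begin{rem}
The choice $\lambda=\sqrt{\log n}$, $\eta=n^{-1/2}/\log n$ requires no knowledge of the solution. It satisfies \eqref{eq:hyper} for large $n$ and gives the rate $n^{-1/4+o(1)}$. The exponents do not depend on $d$. The constants do, and they also depend on high derivatives of the flow. We make no claim that they are of practical size.
\end{rem}

\subsection{Related literature}
The estimates of \cite{ACHY} do not address optimization. As noted in \cite{Yang}, their Gronwall factor is also not controlled by the accompanying approximation theorem. Velocity-weighted losses for the BGK model are studied in \cite{KSCL}. Convergence of gradient training is known for linear equations \cite{GGN,JSC}, and for a class of nonlinear equations in the limit of infinite width and training time \cite{SSC}; see also \cite{ZL}, and \cite{BBC} for the obstacles to tangent kernel arguments in the nonlinear case. We know of no earlier training guarantee for the nonlinear Boltzmann equation that is uniform in $\ve$.

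Several of our tools have a history. The decomposition $f=M[U]+\ve g$ underlies the AP schemes of \cite{BLM}, and micro-macro networks were introduced in \cite{JMW}. Exponential weights make least-squares functionals convex on large balls in Klibanov's convexification method \cite{Klib}, and causal time weights for PINNs appear in \cite{WSP}. Inequality \eqref{eq:cone} below is the tangential cone condition of \cite{HNS}. Our approximation argument follows \cite{Barron,Murata}, and the comparison with a reference parameter near initialization follows \cite{CG}. As in that work the network is nearly linear in its parameters, although here the equation remains fully nonlinear during training. Splitting the linearized equation into a polynomially weighted part and a Gaussian part is in the spirit of \cite{Caf,GMM}. Hilbert expansions were justified in \cite{Caf}, and with an initial layer, for data near a local Maxwellian, in \cite{Lach}.

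What makes these tools uniform in $\ve$ is the ansatz \eqref{eq:ansatz} together with the time $s$. In these variables the solution has a bounded network representation, the sampled gradients are bounded, and the nonlinear remainder costs neither a derivative nor a power of $\ve$.

\subsection{Organization of the paper}
Section~\ref{sec:Q} collects estimates for the collision operator. Sections~\ref{sec:gen} and~\ref{sec:tot} treat the generalization error and the total error. Theorem~\ref{thm:train} is proved in Section~\ref{sec:opt} and Theorem~\ref{thm:AP} in Section~\ref{sec:AP}. Section~\ref{sec:con} concludes. The constants $c,C$ never depend on $\ve,\lambda,m,n,\eta$ or $\zeta$.

\section{Weighted Estimates for the Collision Operator}\label{sec:Q}

The temperature varies by an arbitrary factor, both in the flow and during training. We therefore work with polynomial weights. Write
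\[
2Q(f,h)=2Q^+(f,h)-\nu_fh-\nu_hf,\qquad \nu_f=\int|\xi-\xi_*|f_*\,d\xi_* ,
\]
where $Q^+(f,h)=\int|\xi-\xi_*|f'_*h'\,d\xi_*d\omega$. The change $\omega\to-\omega$ shows that $Q^+$ is symmetric.

\begin{lem}\label{lem:Q}
\begin{enumerate}
\item[(i)] For $q\ge0$,
\begin{equation}\label{eq:bil}
|Q(f,h)|_q\le C_q\big(|f|_3|h|_{q+1}+|h|_3|f|_{q+1}\big).
\end{equation}
\item[(ii)] Let $q\ge9$, and suppose that
\begin{equation}\label{eq:back}
\rho:=\int F\,d\xi\ge1/K,\qquad \int|F|\,d\xi\le2\rho,\qquad |F|_{q+3}\le K .
\end{equation}
There are $A,c>0$, depending only on $q$ and $K$, such that with $\chi=\mathbf 1_{\{|\xi|\le A\}}$,
\begin{equation}\label{eq:coer}
\big(2Q(F,h)-A\chi h,\,h\big)_q\le-c|h|_{q+1/2}^2 .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
We use Carleman's representation (see \cite[Section 3]{MV}). If $\xi_*=0$, then $\xi'$ is uniformly distributed on the sphere with diameter $[0,\xi]$, and $|\xi|$ times its law is $\pi^{-1}\delta(|\xi'|^2-\xi'\cdot\xi)\,d\xi'$. The weak form of $Q^+$ thus gives $Q^+(f,h)=\int f(z)\cT_zh\,dz$, where
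\[
\cT_0h(re)=\frac1{\pi r}\int_{v\cdot e=r}h(v)\,dS(v),\qquad r>0,\quad e\in S^2,
\]
and $\cT_z$ is the conjugate of $\cT_0$ by the translation by $z$. Here $dS$ is unnormalized surface measure. For $a>0$ we have $\int_{v\cdot e=r}|v|^{-a-2}dS=2\pi r^{-a}/a$. By the Cauchy--Schwarz inequality on each plane,
\[
\int|\xi|^{2a-1}|\cT_0h|^2d\xi\le\frac2{\pi a}\int_{S^2}\int_{v\cdot e>0}(v\cdot e)^{a-1}|v|^{a+2}h^2\,dv\,dS(e)=\frac4{a^2}\int|v|^{2a+1}h^2dv .
\]
Therefore
\begin{equation}\label{eq:radon}
\big\||\xi-z|^{a-1/2}\cT_zh\big\|_{L^2}\le\frac2a\big\||\xi-z|^{a+1/2}h\big\|_{L^2}.
\end{equation}
The case $a=1/2$ gives $|\cT_zh|_0\le4\jb z|h|_1$, and hence $|Q^+(f,h)|_0\le C|f|_3|h|_1$. Now (i) follows from the symmetry of $Q^+$, the inequality $\jb\xi^q\le C(\jb{\xi'}^q+\jb{\xi'_*}^q)$, and the bound $|\nu_f|\le C|f|_3\jb\xi$.

For (ii), given $\kappa>0$, we have
\[
\jb\xi^{q-1/2}\le(1+\kappa)|\xi-z|^{q-1/2}+C\jb z^{q-1/2},\qquad |\xi-z|^{q+1/2}\le(1+\kappa)\jb\xi^{q+1/2}+C\jb z^{q+1/2}.
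\]
Since $2/q\le2/9<0.23$, a small $\kappa$ and \eqref{eq:radon} with $a=q$ yield
\[
|\cT_zh|_{q-1/2}\le0.23\,|h|_{q+1/2}+C\jb z^{q+1/2}|h|_1 .
\]
We integrate this against $|F(z)|$, and estimate $\nu_F$ using $\big||\xi-\xi_*|-|\xi|\big|\le|\xi_*|$. This gives
\begin{equation}\label{eq:gainloss}
2|Q^+(|F|,|h|)|_{q-1/2}\le0.92\,\rho|h|_{q+1/2}+C|h|_1,\qquad \nu_F\ge\rho\jb\xi-C .
\end{equation}
Also $|\nu_hF|_{q-1/2}\le C|h|_3$. By Young's inequality, $(2Q(F,h),h)_q\le-2c|h|_{q+1/2}^2+C|h|_q^2$. For large $A$ we have $C\le c\jb\xi+A\chi$, and \eqref{eq:coer} follows.
\end{proof}

\begin{rem}\label{rem:wp}
Each linear evolution problem below consists of free transport, possibly absent, and an operator that is bounded from $L^2_{q+1/2}$ to $L^2_{q-1/2}$ and obeys a G\aa rding inequality, by \eqref{eq:coer} or Proposition~\ref{prop:classical}. For data in $L^2_xL^2_q$ and a source in $L^2_{t,x}L^2_{q-1/2}$, such a problem has a unique solution in $C_tL^2_xL^2_q\cap L^2_{t,x}L^2_{q+1/2}$, and the energy identity holds. Indeed, on finitely many Fourier modes in $x$ the transport term is skew and bounded between the same spaces, so Lions' theorem \cite[Chapter 3]{LM} applies with uniform bounds. A weak limit gives existence. The Fourier truncation commutes with transport, which gives the energy identity and uniqueness. The same applies to systems with bounded coupling. Solutions of linear problems are understood in this class.
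\end{rem}

The next lemma is known \cite{GMM}. We include its short proof.

\begin{lem}\label{lem:semi}
Let $q\ge9$ and $|U|\le K$. If $\Pi h=0$, then $|e^{rL_U}h|_q\le Ce^{-cr}|h|_q$ for $r\ge0$. In particular, $L_U$ has a bounded inverse on $L^2_q\cap\ker\Pi$, and
\begin{equation}\label{eq:inverse}
|h|_q\le C\big(|L_Uh|_q+|\Pi h|\big)\qquad\text{for all }h\in L^2_{q+1}.
\end{equation}
\end{lem}

\begin{proof}
Write $e^{rL_U}h=h_1+h_2$, where $\pa_rh_1=(L_U-A\chi)h_1$ with $h_1(0)=h$, and $\pa_rh_2=L_Uh_2+A\chi h_1$ with $h_2(0)=0$. By \eqref{eq:coer}, $|h_1|_q\le e^{-cr}|h|_q$. Thus $A\chi h_1$ decays exponentially in $L^2(M^{-1}d\xi)$. By Proposition~\ref{prop:classical}, so does the component of $h_2$ orthogonal to $\ker L_U$. The other component is determined by $\Pi h_2=-\Pi h_1$ and decays as well. The inverse is $-\int_0^\infty e^{rL_U}dr$. To obtain \eqref{eq:inverse}, subtract from $h$ the element of $\ker L_U$ with the same moments.
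\end{proof}

\section{Generalization Error Estimates}\label{sec:gen}

In Sections~\ref{sec:gen}--\ref{sec:opt}, $f^\ve$ is a $K$-regular solution and $u^\ve=\Lambda\Psi$. Here we find an accurate network at a bounded distance from the initialization.

By \eqref{eq:clock}, every pair $(U,G)=\Lambda\Phi$ obeys the pointwise bound
\begin{equation}\label{eq:point}
|U|+|\na_{s,x}U|+\jb\xi^{20}\big(\sigma^{-1}|G|+|\na_{s,x}G|\big)\le C\|\Phi\|_{C^1(\Omega)} .
\end{equation}
For a pair $e=(V,H)$, define the Hilbert norm
\[
\tn e^2=\int_0^{s_T}\big(\|V\|^2+\|\na_{s,x}V\|^2+\sigma^{-2}\|H\|_{k+1}^2+\|\na_{s,x}H\|_{k+1}^2\big)ds+\|V(0)\|^2+\|H(0)\|_k^2 .
\]
Then $\tn{\Lambda\Phi}\le C\|\Phi\|_{C^1}$. Since $Q(M,M)=0$,
\begin{equation}\label{eq:Ri}
\cR_i[u]=\cD(M[U]+G)-\sigma^{-1}\big(2Q(M[U],G)+Q(G,G)\big),
\end{equation}
and its derivative in the direction $e$ is
\[
\cR_i'[u]e=\cD(\dot M[U]V+H)-2\sigma^{-1}\big(Q(\dot M[U]V,G)+Q(f_u,H)\big).
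\]
The other two residuals are affine. Hence \eqref{eq:bil} and \eqref{eq:point} give
\begin{equation}\label{eq:upper}
\|\cR'[u]e\|_Y\le C\sqrt\lambda\,\tn e\qquad\text{for }u=\Lambda\Phi,
\end{equation}
where $C$ depends on an upper bound for $\|\Phi\|_{C^1}$.

\begin{lem}\label{lem:ridge}
There is a function $\alpha:\R^{D+1}\to\R^7$ with $|\alpha|\le CK$ such that $\Psi=\int\alpha(w)\varphi_w\,p(w)\,dw$ on $\Omega$.
\end{lem}

\begin{proof}
Extend $\Psi$ to a function supported in a fixed ball of $\R^D$, with $C^N$ norm at most $CK$. Every derivative of its Fourier transform is then $O(K\jb\cdot^{-N})$. Fix a nonzero function $0\le\phi\in C_c^\infty(1,2)$. For $w=(w',\beta)\in\R^D\times\R$, set
\[
A(w)=\int\phi(r)\widehat\Psi(rw')e^{-ir\beta}dr .
\]
Clearly $|A|\le CK\jb{w'}^{-N}$, and $N$ integrations by parts give $|\beta|^N|A|\le CK$. Thus $|A|\le CKp$. On $r>0$ the Fourier transform of $\tanh$ is $-i\pi/\sinh(\pi r/2)$. Integrating first in $\beta$ and then in $w'$, we find
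\[
\int A(w)\varphi_w(y)\,dw=\iint\frac{-i\pi\phi(r)}{\sinh(\pi r/2)}\widehat\Psi(rw')e^{irw'\cdot y}\,dr\,dw'=c_0\Psi(y),
\]
where $c_0=-i\pi(2\pi)^D\int\phi(r)r^{-D}/\sinh(\pi r/2)\,dr\ne0$. Take $\alpha=\operatorname{Re}(A/c_0)/p$.
\end{proof}

\begin{prop}\label{prop:net}
There are $B\ge1$, $K_1\ge K$ and $C$, depending only on $d,T,K$, such that the following holds with probability at least $1-Cm^{-1/4}$ over $\theta_0$. There is $\theta^*$ with $|\theta^*-\theta_0|\le B$, and a linear map $\theta\mapsto\ell_\theta$, such that on the ball $\mathcal B=\{|\theta-\theta^*|\le2B\}$,
\begin{gather}
\|\cN_\theta\|_{C^2}\le K_1,\qquad \|\na_\theta\cN_\theta\cdot\theta'\|_{C^1}\le C|\theta'|\quad\text{for all }\theta',\label{eq:net1}\\
\tn{u_\theta-\ell_\theta}+\tn{\na_\theta u_\theta\cdot(\theta-\theta^*)-(u_\theta-u^\ve)}\le Cm^{-3/8}.\label{eq:net2}
\end{gather}
\end{prop}

\begin{proof}
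Let $\theta^*=(a_j^*,w_j^0)$ with $a_j^*=\alpha(w_j^0)/\sqrt m$, and let $B=1+\sup|\alpha|$. We have
\[
\|\varphi_w\|_{C^1}+\|\na_w\varphi_w\|_{C^1}\le C\jb w,\qquad \|\varphi_w\|_{C^2}\le C\jb w^2,\qquad \int\jb w^{16}p\,dw<\infty .
\]
By Lemma~\ref{lem:ridge}, $u_{\theta^*}$ is an average of $m$ independent, identically distributed pairs with mean $u^\ve$. So $\mathbb E\tn{u_{\theta^*}-u^\ve}^2\le C/m$. The Markov and Chebyshev inequalities show that, with probability at least $1-Cm^{-1/4}$,
\begin{equation}\label{eq:event}
\tn{u_{\theta^*}-u^\ve}\le m^{-3/8},\qquad \frac1m\sum_j\jb{w_j^0}^4\le C,\qquad \max_j\jb{w_j^0}\le m^{1/8}.
\end{equation}

Assume \eqref{eq:event} and let $\theta\in\mathcal B$. Then $\sum_j(|a_j|^2+|w_j-w_j^0|^2)\le9B^2$, so $\jb w\le C\jb{w_j^0}$ on the segment from $w_j^0$ to $w_j$. The Cauchy--Schwarz inequality gives \eqref{eq:net1}. Next let $\cN^0_\theta=m^{-1/2}\sum_ja_j\varphi_{w_j^0}$ and $\ell_\theta=\Lambda\cN_\theta^0$. Since
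\[
\na_\theta\cN_\theta\cdot(\theta-\theta^*)=\frac1{\sqrt m}\sum_j\Big((a_j-a_j^*)\varphi_{w_j}+a_j\na_w\varphi_{w_j}\cdot(w_j-w_j^0)\Big),
\]
both $\cN_\theta-\cN^0_\theta$ and $\na_\theta\cN_\theta\cdot(\theta-\theta^*)-(\cN^0_\theta-\cN_{\theta^*})$ have $C^1$ norm at most
\[
Cm^{-1/2}\sum_j\jb{w_j^0}(|a_j|+|a_j^*|)|w_j-w_j^0|\le Cm^{-3/8}.
\]
Together with the first bound in \eqref{eq:event}, this proves \eqref{eq:net2}.
\end{proof}

Note that $B$ and $K_1$ do not depend on $\lambda$. We are thus free to choose $\lambda$ afterwards.

\section{Total Error Estimates}\label{sec:tot}

We begin with a stability estimate for the linearized equation. The background need not be close to a Maxwellian when $t\lesssim\ve$.

\begin{prop}\label{prop:lin}
Let $q\ge9$. Suppose that $F=M[U]+G$ obeys \eqref{eq:back} and $|U|+|\na_{s,x}U|+\sigma^{-1}|G|_{q+3}\le K$ at every $(s,x)$. There are $\lambda_1\ge1$ and $C$, depending only on $q$ and $K$, such that for $\lambda\ge\lambda_1$ every solution of
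\[
\cD h-2\sigma^{-1}Q(F,h)=Z
\]
satisfies
\[
\sup_se^{-\lambda s}\|h\|_q^2+\int_0^{s_T}e^{-\lambda s}\big(\lambda\|h\|_q^2+\|h\|_{q+1/2}^2\big)ds\le C\|h(0)\|_q^2+C\int_0^{s_T}e^{-\lambda s}\|Z\|_{q-1/2}^2ds .
\]
\end{prop}

\begin{proof}
Let $M=M[U]$, and take $A,\chi$ from Lemma~\ref{lem:Q}. Solve
\begin{align*}
\cD h_1&=\sigma^{-1}\big(2Q(F,h_1)-A\chi h_1\big)+Z+\mathcal Kh_2,&h_1(0)&=h(0),\\
\cD h_2&=\sigma^{-1}\widetilde L_Uh_2+\sigma^{-1}AM^{-1/2}\chi h_1,&h_2(0)&=0,
\end{align*}
where
\[
\mathcal Kh_2=2\sigma^{-1}Q(G,M^{1/2}h_2)-(\cD M^{1/2})h_2 .
\]
The function $h_1+M^{1/2}h_2$ solves the equation for $h$, so it equals $h$ by Remark~\ref{rem:wp}. The Gaussian factor absorbs all powers of $\xi$, including the cubic growth of $\cD\log M$. Hence \eqref{eq:bil} gives $|\mathcal Kh_2|_q\le C|h_2|_0$.

Set $E=\sigma^{-1}\|h_1\|_q^2+\|h_2\|_0^2$. By \eqref{eq:clock}, \eqref{eq:coer} and $\widetilde L_U\le0$,
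\[
\frac{dE}{ds}\le2\sigma^{-3/2}\|h_1\|_q^2-2c\sigma^{-2}\|h_1\|_{q+1/2}^2+C\sigma^{-1}\|h_1\|_{q+1/2}\big(\|Z\|_{q-1/2}+\|h_2\|_0\big).
\]
We have $2\sigma^{-3/2}\le\frac c2\sigma^{-2}+\frac2c\sigma^{-1}$. Young's inequality then gives
\[
\frac{dE}{ds}+c\sigma^{-2}\|h_1\|_{q+1/2}^2\le C_1E+C\|Z\|_{q-1/2}^2 .
\]
Multiply by $e^{-\lambda s}$ with $\lambda\ge\lambda_1:=1+2C_1$, and integrate. The claim follows because $E(0)\le\|h(0)\|_q^2$, $\|h\|_q^2\le CE$, and $\|h\|_{q+1/2}^2\le C(\sigma^{-2}\|h_1\|_{q+1/2}^2+E)$.
\end{proof}

The nonlinear remainder is controlled by a weak norm, which contains no derivative and no negative power of $\sigma$:
\[
\|(V,H)\|_X^2=\int_0^{s_T}e^{-\lambda s}\big(\|V\|^2+\|H\|_k^2\big)ds .
\]

\begin{lem}\label{lem:rem}
If $u=\Lambda\Phi$ and $\tilde u=\Lambda\tilde\Phi$ with $\|\Phi\|_{C^1},\|\tilde\Phi\|_{C^1}\le K_1$, then
\[
\|\cR[\tilde u]-\cR[u]-\cR'[u](\tilde u-u)\|_Y\le C\|\tilde u-u\|_X .
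\]
\end{lem}

\begin{proof}
Only $\cR_i$ contributes. Let $u=(U,G)$, $\tilde u-u=(V,H)$, and $W=M[U+V]-M[U]-\dot M[U]V$. By \eqref{eq:Ri}, the remainder equals
\[
\cD W-2Q(W,G/\sigma)-2Q\big(M[U+V]-M[U],H/\sigma\big)-\sigma^{-1}Q(H,H).
\]
Taylor's formula with integral remainder and \eqref{eq:point} give, at every $(s,x)$,
\[
|W|_{k+1}+|\cD W|_k\le C\big(|V|^2+|V||\na_{s,x}V|\big)\le C|V| .
\]
By \eqref{eq:point}, $|G/\sigma|_{k+1}$ and $|H/\sigma|_{k+1}$ are bounded. So \eqref{eq:bil} bounds the second and third terms in $L^2_k$ by $C|V|$, and the last by $C|H|_3|H/\sigma|_{k+1}\le C|H|_k$. Square and integrate.
\end{proof}

\begin{Thm}\label{thm:total}
There are $\lambda_0\ge1$ and $C$, depending only on $d,T,K_1$, such that the following holds for $\lambda\ge\lambda_0$. If $u=\Lambda\Phi$ with $\|\Phi\|_{C^2}\le K_1$, and $e=u-u^\ve$, then
\begin{gather}
\tfrac45\|\cR'[u^\ve]e\|_Y\le\cE_G[u]\le\tfrac65\|\cR'[u^\ve]e\|_Y,\label{eq:equiv}\\
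\|\cR[u]-\cR'[u]e\|_Y\le\tfrac14\cE_G[u],\label{eq:cone}\\
\cE[u]+\cE_\perp[u]^2\le Ce^{\lambda(T+1)/2}\cE_G[u].\label{eq:total}
\end{gather}
\end{Thm}

\begin{proof}
Write $e=(V,H)$ and $h=\dot M[U^\ve]V+H$. Then
\begin{equation}\label{eq:h}
Z:=\cR_i'[u^\ve]e=\cD h-2\sigma^{-1}Q(f^\ve,h),\qquad \cR_c'[u^\ve]e=\sigma^{-1}\Pi H .
\end{equation}
Since $f^\ve\ge0$ and $\Pi G^\ve=0$, the bound \eqref{eq:point} shows that Proposition~\ref{prop:lin} applies with $F=f^\ve$ and $q=k$.

\smallskip\noindent\textbf{Step 1. Proof of \eqref{eq:equiv} and \eqref{eq:cone}.}
The matrix $\Pi\dot M[U^\ve]$ has a bounded inverse, so
\begin{equation}\label{eq:VH}
|V|+|H|_k\le C\big(|h|_k+|\Pi H|\big).
\end{equation}
Proposition~\ref{prop:lin} and the factor $\lambda$ in \eqref{eq:EG} yield $\sqrt\lambda\|e\|_X\le C\|\cR'[u^\ve]e\|_Y$. Recall that $\cR[u^\ve]=0$, and apply Lemma~\ref{lem:rem} with base points $u^\ve$ and $u$. For $\lambda$ large, both $\|\cR[u]-\cR'[u^\ve]e\|_Y$ and $\|\cR[u]-\cR'[u]e\|_Y$ are at most $\frac15\|\cR'[u^\ve]e\|_Y$. The first bound gives \eqref{eq:equiv}. The second then gives \eqref{eq:cone}.

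\smallskip\noindent\textbf{Step 2. Estimation of $\cE[u]$.}
Let $\delta=e^{\lambda(T+1)/2}\cE_G[u]$. By \eqref{eq:equiv} and Proposition~\ref{prop:lin},
\begin{equation}\label{eq:delta}
\sup_s\|h\|_k^2+\|H(0)\|_k^2+\int_0^{s_T}\big(\|h\|_{k+1/2}^2+\|Z\|_{k-1/2}^2+\sigma^{-2}\|\Pi H\|^2\big)ds\le C\delta^2 .
\end{equation}
By \eqref{eq:point}, the quantities $|h|_k$, $|\Pi H|$ and $|\pa_s\Pi H|$ are bounded. Taylor's formula and \eqref{eq:VH} therefore give
\[
|f_u-f^\ve|_k\le|h|_k+C|V|^2\le C\big(|h|_k+|\Pi H|^2\big).
\]
Furthermore $\pa_s|\Pi H|^4\le C|\Pi H|^2$, so \eqref{eq:delta} implies $\sup_s\int|\Pi H|^4dx\le C\delta^2$. Hence $\cE[u]\le C\delta$.

\smallskip\noindent\textbf{Step 3. Estimation of $\cE_\perp[u]$.}
As $\cE_\perp[u]\le C$ by \eqref{eq:point}, we may assume $\delta\le1$. Since $L_{U^\ve}h=L_{U^\ve}H$, identity \eqref{eq:h} reads
\[
L_{U^\ve}(H/\sigma)=\cD h-2Q(G^\ve/\sigma,h)-Z .
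\]
By \eqref{eq:inverse} with $q=k-1/2$, \eqref{eq:bil} and \eqref{eq:delta},
\[
\cE_\perp[u]^2\le C\delta^2+C\int_0^{s_T}\big(\|\pa_sh\|_k^2+\|\na_xh\|_{k+1/2}^2\big)ds .
\]
Regarded as a function of the independent variables $(t,\tau,x)$ with values in $L^2_{k+1}$, $h$ is bounded in $C^2$. Thus $\|\na_xh\|_{k+1/2}^2\le\|h\|_k\|\Delta_xh\|_{k+1}\le C\delta$. By \eqref{eq:clock} we also have $\|\pa_sh\|_k\le C$ and $\|\pa_s^2h\|_k\le C(1+|db/ds|)$. Since $b$ is monotone, $\int|db/ds|\,ds\le1$. Integration by parts gives
\[
\int_0^{s_T}\|\pa_sh\|_k^2ds\le\sup_s\|h\|_k\Big(2\sup_s\|\pa_sh\|_k+\int_0^{s_T}\|\pa_s^2h\|_kds\Big)\le C\delta .
\]
This proves \eqref{eq:total}.
\end{proof}

\section{Optimization Error Estimates}\label{sec:opt}

We fix an initialization for which Proposition~\ref{prop:net} holds, and take $\lambda\ge\lambda_0$. By \eqref{eq:net1}, Theorem~\ref{thm:total} applies to $u_\theta$ for every $\theta\in\mathcal B$.

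\begin{lem}\label{lem:grad}
There are $\Gamma=C\lambda$ and $\gamma=C\lambda m^{-3/4}$ such that, for every $\theta\in\mathcal B$ and every sample,
\begin{equation}\label{eq:grad}
|\na\widehat\cJ(\theta)|\le\Gamma,\qquad \mathbb E\na\widehat\cJ(\theta)=\na\cJ(\theta),\qquad \na\cJ(\theta)\cdot(\theta-\theta^*)\ge\cJ(\theta)-\gamma .
\end{equation}
\end{lem}

\begin{proof}
Let $M=M[U_\theta]$ and $g=G_\theta/\sigma$. The identity $M'M'_*=MM_*$ holds for each collision separately. The stiff term thus cancels before any averaging:
\[
\sigma^{-1}\big(f_\theta'f'_{\theta*}-f_\theta f_{\theta*}\big)=M'g'_*+g'f'_{\theta*}-Mg_*-gf_{\theta*} .
\]
By \eqref{eq:point} and \eqref{eq:net1}, the functions $M$, $g$, $f_\theta$, $\na_{s,x}f_\theta$ and their $\theta$-gradients are $O(\jb\xi^{-20})$. Put $P=(1+|\xi|^2+|\xi_*|^2)^{1/2}$. Both $\jb\xi\jb{\xi_*}$ and $\jb{\xi'}\jb{\xi'_*}$ are at least $P$, while $|\xi-\xi_*|/\varpi(\xi_*)\le CP^5$. Hence
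\[
|\widehat\cR_i^l|+|\na_\theta\widehat\cR_i^l|\le C\jb\xi^{-15},\qquad |\widehat\cR_c^l|+|\na_\theta\widehat\cR_c^l|\le C .
\]
The velocity weights in \eqref{eq:sample} are $O(\jb\xi^{24})$, and $G_0=O(\jb\xi^{-20})$ by \eqref{eq:point}. This proves the first claim. The same argument bounds $\na\widehat\cJ$ on a neighborhood of $\mathcal B$, so we may differentiate under the expectation. This proves the second claim.

For the third, \eqref{eq:upper}, \eqref{eq:net2} and \eqref{eq:cone} give
\[
\na\cJ(\theta)\cdot(\theta-\theta^*)=2\big(\cR[u_\theta],\,\cR'[u_\theta]\na_\theta u_\theta\cdot(\theta-\theta^*)\big)_Y\ge\tfrac32\cJ(\theta)-C\sqrt\lambda\,m^{-3/8}\cJ(\theta)^{1/2}.
\]
Young's inequality completes the proof.
\end{proof}

In particular, every critical point of $\cJ$ in $\mathcal B$ has loss at most $\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:train}]
If $c$ in \eqref{eq:hyper} is small enough, then, using $m^{-3/4}\le n^{-1/2}$,
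\begin{equation}\label{eq:small}
128\,n\eta^2\Gamma^2\log(1/\zeta)\le B^2,\qquad n\eta^2\Gamma^2\le B^2,\qquad 2n\eta\gamma\le B^2 .
\end{equation}

\smallskip\noindent\textbf{Step 1. The iterates stay in $\mathcal B$.}
Let $\iota$ be the first index with $\theta_\iota\notin\mathcal B$, and set
\[
X_j=-2\eta\big(\na\widehat\cJ_j(\theta_j)-\na\cJ(\theta_j)\big)\cdot(\theta_j-\theta^*)\,\mathbf 1_{\{j<\iota\}} .
\]
These are martingale differences with $|X_j|\le8B\eta\Gamma$. By the maximal Azuma--Hoeffding inequality and \eqref{eq:small}, with probability at least $1-\zeta$ we have $\sum_{j<l}X_j\le B^2$ for all $l\le n$. We work on this event. For $j<\iota$, \eqref{eq:grad} gives
\[
|\theta_{j+1}-\theta^*|^2\le|\theta_j-\theta^*|^2-2\eta\cJ(\theta_j)+2\eta\gamma+\eta^2\Gamma^2+X_j .
\]
Summing and using \eqref{eq:small}, we obtain
\[
|\theta_l-\theta^*|^2+2\eta\sum_{j<l}\cJ(\theta_j)\le4B^2\qquad\text{for }l\le\min(n,\iota).
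\]
Therefore $\iota>n$, and $\frac1n\sum_{j<n}\cE_G[\theta_j]^2\le2B^2/(\eta n)$.

\smallskip\noindent\textbf{Step 2. The averaged parameter.}
We have $\bar\theta\in\mathcal B$. Since $\ell_\theta$ is linear in $\theta$, \eqref{eq:net2} gives $\tn{u_{\bar\theta}-\frac1n\sum_{j<n}u_{\theta_j}}\le Cm^{-3/8}$. By \eqref{eq:equiv}, \eqref{eq:upper} and the triangle inequality,
\[
\cE_G[\bar\theta]\le\frac65\|\cR'[u^\ve](u_{\bar\theta}-u^\ve)\|_Y\le\frac3{2n}\sum_{j<n}\cE_G[\theta_j]+C\sqrt\gamma\le\frac C{\sqrt{\eta n}} .
\]
The second bound in \eqref{eq:main} now follows from \eqref{eq:total}.
\end{proof}

\section{Asymptotic Preserving Property}\label{sec:AP}

It remains to show that the exact solutions are $K$-regular with $K$ independent of $\ve$. Their time derivatives are in general of size $1/\ve$, so the separate input $\tau$ is needed here. Throughout this section $f_0$ and $U^E$ are as in Theorem~\ref{thm:AP}, and $\cD_0=\pa_t+\xi\cdot\na_x$.

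\subsection{Preliminary lemmas}
Let $\cS_L$ be the class of smooth functions of $(r,x,\xi)$, $r\ge0$, all of whose derivatives decay uniformly faster than any power of $(r,\xi)$. By \eqref{eq:bil}, the Leibniz rule and Sobolev embedding, $Q$ maps $\cS\times\cS$ to $\cS$. It maps $\cS_L\times\cS_L$ to $\cS_L$, and this remains true if one argument is instead a polynomial in $r$ with coefficients in $\cS$.

For each $x$, let $\bar F(r,x,\cdot)$ solve the homogeneous equation $\pa_r\bar F=Q(\bar F,\bar F)$ with $\bar F(0)=f_0$. We use the following results for hard spheres and nonnegative Schwartz data of positive mass:
\begin{itemize}
\item there is a unique global nonnegative solution that conserves $\Pi\bar F$ \cite{MW};
\item each of its polynomial $L^1$ moments is bounded for $r\ge0$ \cite{Elm}, and so is its $L^3$ norm \cite[Section 4]{MV};
\item $\|\bar F(r)-M[U_0]\|_{L^1}\le Ce^{-cr}$ \cite{Mou,LuM}.
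\end{itemize}
The constants are uniform for data in a bounded subset of the Schwartz space with mass and temperature bounded below, and hence uniform in $x$. Put $I_0=\bar F-M[U_0]$. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:relax}
|I_0|_q^2\le\|I_0\|_{L^3}^{3/2}\,\|\jb\xi^{8q}I_0\|_{L^1}^{1/4}\,\|I_0\|_{L^1}^{1/4}\le C_qe^{-cr}\qquad\text{for all }q\ge0 .
\end{equation}

\begin{lem}\label{lem:layer}
\begin{enumerate}
\item[(i)] $I_0\in\cS_L$.
\item[(ii)] If $Z\in\cS_L$, $h_0\in\cS$ and $\Pi h_0+\int_0^\infty\Pi Z\,dr=0$, then the solution of
\begin{equation}\label{eq:layer}
\pa_rh=2Q(\bar F,h)+Z,\qquad h(0)=h_0,
\end{equation}
belongs to $\cS_L$.
\item[(iii)] $L_{U^E}^{-1}$ maps $\cS\cap\ker\Pi$ to itself.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Step 1. Decay.}
Suppose that $h$ solves \eqref{eq:layer}, that $\Pi h\equiv0$, and that $|h_0|_q+\jb r^j|Z|_q$ is bounded for all $q,j$. We claim that $\jb r^j|h|_q$ is bounded for all $q,j$. Let $q\ge9$. Write $2Q(\bar F,h)=L_{U_0}h+2Q(I_0,h)$. Duhamel's formula, Lemma~\ref{lem:semi}, \eqref{eq:bil} and \eqref{eq:relax} give, with a smaller $c$,
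\begin{equation}\label{eq:duh}
|h(r)|_q\le C\jb r^{-j}+C\int_0^re^{-c(r-r')}e^{-cr'}|h(r')|_{q+1}\,dr' .
\end{equation}
By \eqref{eq:coer} with weight $q+1$, we have $\frac d{dr}|h|_{q+1}^2\le-c|h|_{q+1}^2+C|h|_q^2+C$. Hence $|h(r)|_{q+1}\le C+C\sup_{[0,r]}|h|_q$. Inserting this in \eqref{eq:duh} and applying Gronwall's inequality, we find that $|h|_q$ is bounded. Then $|h|_{q+1}$ is bounded, and \eqref{eq:duh} proves the claim.

\smallskip\noindent\textbf{Step 2. Smoothness.}
A difference quotient $g$ of $\bar F$ in $x$ or $\xi$ solves $\pa_rg=Q(\bar F+\tilde F,g)$, where $\tilde F\ge0$ is the corresponding translate of $\bar F$. By \eqref{eq:coer}, $g$ is bounded in every $L^2_q$ on bounded intervals of $r$, uniformly in $x$ and in the increment. Difference quotients of higher derivatives solve \eqref{eq:layer} with sources that are bounded by induction. Thus all $(x,\xi)$-derivatives of $\bar F$ exist and are locally bounded in every $L^2_q$. The same holds for the solution in (ii).

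\smallskip\noindent\textbf{Step 3. Conclusion.}
We have $\pa_rI_0=2Q(M[U_0],I_0)+Q(I_0,I_0)$ and $\Pi I_0=0$. Derivatives and translations in $(x,\xi)$ preserve $\ker\Pi$. Each $\pa^\beta_{x,\xi}I_0$ with $\beta\ne0$ solves \eqref{eq:layer} with a source in which every term contains a derivative of $I_0$ of lower order. Step~1 and induction, starting from \eqref{eq:relax}, give rapid decay. The $r$-derivatives are read from the equation. This proves (i).

In (ii) we have $\Pi h(r)=-\int_r^\infty\Pi Z$. Subtracting an element of $\cS_L$ with these moments, we may assume $\Pi h\equiv0$, and the same induction applies.

For (iii), let $L_{U^E}h=Z$ with $\Pi h=0$. Denote by $\Delta$ a difference quotient in $t$, $x$ or $\xi$, and by $\tilde h$ the corresponding translate. Then $L_{U^E}\Delta h=\Delta Z-2Q(\Delta M[U^E],\tilde h)$ and $\Pi\Delta h=0$. Apply Lemma~\ref{lem:semi} for every $q\ge9$, and iterate.
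\end{proof}

\begin{lem}\label{lem:exp}
For every $J\ge1$ there are $F_1,\dots,F_J\in\cS$ and $I_1,\dots,I_J\in\cS_L$, independent of $\ve$, such that with $F_0=M[U^E]$ the function
\[
f^a=\sum_{j=0}^J\ve^j\big(F_j(t)+I_j(t/\ve)\big)
\]
satisfies $f^a(0)=f_0$, and its residual $Z^a=\cD_0f^a-\ve^{-1}Q(f^a,f^a)$ satisfies
\begin{equation}\label{eq:Za}
|\pa_t^l\pa_{x,\xi}^\beta Z^a|\le C_{l,\beta,q}\,\ve^{J-l}\jb\xi^{-q}\qquad\text{for all }l,\beta,q .
\end{equation}
\end{lem}

\begin{proof}
Suppose that the terms of index less than $j$ have been constructed, with $\Pi\cD_0F_{j-1}=0$. For $j=1$ this is \eqref{eq:euler}. Set
\[
F_j=(V_j\cdot\psi)F_0+F_j^\perp,\qquad F_j^\perp=L_{U^E}^{-1}\Big(\cD_0F_{j-1}-\sum_{i=1}^{j-1}Q(F_i,F_{j-i})\Big).
\]
By Lemma~\ref{lem:layer}(iii), $F_j^\perp\in\cS$. The condition $\Pi\cD_0F_j=0$ is a linear system for $V_j(t,x)\in\R^5$ with smooth coefficients and source. It is symmetric hyperbolic, since the matrices in front of $\pa_t$ and $\pa_{x_i}$ are $\int\psi\otimes\psi F_0\,d\xi>0$ and $\int\xi_i\,\psi\otimes\psi F_0\,d\xi$. It thus has a smooth solution on $[0,T]$, with initial value fixed by
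\begin{equation}\label{eq:match}
\Pi F_j(0)=-\int_0^\infty\Pi(\xi\cdot\na_xI_{j-1})\,dr .
\end{equation}
Next let $P_i(r)=\sum_{l=0}^ir^l\pa_t^lF_{i-l}(0)/l!$. Define $I_j$ by $I_j(0)=-F_j(0)$ and
\[
\pa_rI_j=2Q(\bar F,I_j)-\xi\cdot\na_xI_{j-1}+2\sum_{i=1}^jQ(P_i,I_{j-i})+\sum_{i=1}^{j-1}Q(I_i,I_{j-i}).
\]
Since $\Pi Q=0$, \eqref{eq:match} is the compatibility condition of Lemma~\ref{lem:layer}(ii). So $I_j\in\cS_L$.

Let $F=\sum\ve^jF_j$ and $I=\sum\ve^jI_j$. With $r=t/\ve$,
\[
\ve Z^a=\big[\ve\cD_0F-Q(F,F)\big]+\big[\pa_rI+\ve\,\xi\cdot\na_xI-2Q(F,I)-Q(I,I)\big].
\]
In the first bracket the powers $\ve^0,\dots,\ve^J$ cancel by the definition of $F_j^\perp$. In the second, Taylor's formula gives $F(\ve r)=\sum_{i\le J}\ve^iP_i(r)+O(\ve^{J+1}\jb r^{J+1})$, also after differentiation in $(r,x,\xi)$ and with any weight in $\xi$. The same powers cancel by the definition of $I_j$, and the growth in $r$ is absorbed by $I$. Since $\pa_t=\ve^{-1}\pa_r$, we obtain \eqref{eq:Za}.
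\end{proof}

\begin{rem}\label{rem:inputs}
We record how functions are expressed in the network inputs. Call $g(t,\tau,x,\xi)$ \emph{admissible} if its derivatives up to order $N$ are continuous and bounded by $C\jb\xi^{-3N-21}$ on $[0,T]\times[0,1]\times\TT^d\times\R^3$. In the variable $z=\xi/\jb\xi$ we have $\pa_{z_i}=\jb\xi\sum_j(\delta_{ij}+\xi_i\xi_j)\pa_{\xi_j}$. So $\jb\xi^{20}g$, extended by zero to $|z|\ge1$, is bounded in $C^N$. A $C^N$ function of $x\in\TT^d$ extends to a $C^N$ function of $(\cos x,\sin x)\in\R^{2d}$ by means of polar coordinates and a cutoff. Therefore $\jb\xi^{20}g=\Phi\circ y$ with $\Phi$ bounded in $C^N(\Omega)$.

If $I\in\cS_L$, then $\tau^{-j}I(1/\tau-1)$, extended by zero to $\tau=0$, is admissible for every $j$. For fixed $\ve$, a nonnegative solution in $\cS$ with positive density is $K$-regular for some $K$, because $G^\ve/\ve$ is admissible and we may take $\Psi^2=0$.
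\end{rem}

\subsection{Proof of Theorem~\ref{thm:AP}}
Fix $\mu=N+d+3$, $q=4N+21$ and $J=2\mu+2$, and take $f^a$ from Lemma~\ref{lem:exp}. We look for $f^\ve=f^a+h$, where
\begin{equation}\label{eq:remainder}
\cD_0h-2\ve^{-1}Q(f^a,h)=\ve^{-1}Q(h,h)-Z^a,\qquad h(0)=0 .
\end{equation}
With $\pa^\beta=\pa^\beta_{x,\xi}$, define
\[
\|h\|_{\mathcal X}^2=\sum_{|\beta|\le\mu}\Big(\sup_t\|\pa^\beta h\|_q^2+\int_0^T\|\pa^\beta h\|_{q+1/2}^2dt\Big),\qquad \|Z\|_{\mathcal Z}^2=\sum_{|\beta|\le\mu}\int_0^T\|\pa^\beta Z\|_{q-1/2}^2dt .
\]

\smallskip\noindent\textbf{Step 1. The linear problem.}
We check that Proposition~\ref{prop:lin} applies to $F=f^a$ and $U=U^E$ when $\ve$ is small. As $\tau=(1+t/\ve)^{-1}$, we have $|f^a-M[U^E]|_{q+3}\le C(\tau^2+\ve)=C\sigma$. For $t\le\sqrt\ve$, $f^a$ differs from $\bar F(t/\ve)\ge0$ by $O(\sqrt\ve)$ in $L^2_{q+3}$. For $t\ge\sqrt\ve$, it differs from $M[U^E]$ by $O(\ve)$. This gives \eqref{eq:back}.

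Let $\cD_0h-2\ve^{-1}Q(f^a,h)=Z$ with $h(0)=0$. Multiplying by $b$ gives the equation of Proposition~\ref{prop:lin} with source $bZ$. Since $b^2ds\le dt\le ds$, the choice $\lambda=\lambda_1$ yields
\[
\sup_t\|h\|_q^2+\int_0^T\|h\|_{q+1/2}^2dt\le C\int_0^T\|Z\|_{q-1/2}^2dt .
\]
Applying $\pa^\beta$ to the equation produces two kinds of commutators. The first are multiples of $\ve^{-1}Q(\pa^{\beta'}f^a,\pa^{\beta-\beta'}h)$ with $\beta'\ne0$. By \eqref{eq:bil}, their $\|\cdot\|_{q-1/2}$ norms are at most $C\ve^{-1}\|\pa^{\beta-\beta'}h\|_{q+1/2}$. The second come from transport. They are derivatives of $h$ of order $|\beta|$ with one $\xi$-derivative replaced by an $x$-derivative. We argue by induction on $|\beta|$ and then on the number of $\xi$-derivatives, using difference quotients to justify each step. The result is
\begin{equation}\label{eq:crude}
\|h\|_{\mathcal X}\le C\ve^{-\mu}\|Z\|_{\mathcal Z}.
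\end{equation}

\smallskip\noindent\textbf{Step 2. The nonlinear problem.}
We have $\|Q(h,\tilde h)\|_{\mathcal Z}\le C\|h\|_{\mathcal X}\|\tilde h\|_{\mathcal X}$. To see this, use the Leibniz rule and \eqref{eq:bil}. In each product, put the factor of weight $3$ in $L^\infty_t$, and put the factor with fewer derivatives in $L^\infty_x$, which is possible because $\mu>d$. By \eqref{eq:Za} and \eqref{eq:crude}, the fixed point map of \eqref{eq:remainder} preserves a ball of radius $C\ve^{J-\mu}$ in $\mathcal X$ for small $\ve$. Its Lipschitz constant there is at most $C\ve^{J-2\mu-1}=C\ve$. So \eqref{eq:remainder} has a solution with $\|h\|_{\mathcal X}\le C\ve^{\mu+2}$.

By \eqref{eq:remainder}, \eqref{eq:bil} and \eqref{eq:Za}, each time derivative costs at most one $(x,\xi)$-derivative, one power of $\jb\xi$ and one factor $\ve^{-1}$. As $\mu-N=d+3$, Sobolev embedding gives
\begin{equation}\label{eq:hsmall}
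|\pa^\beta_{t,x,\xi}h|\le C\ve^{\mu+2-N}\jb\xi^{N-q}\le C\ve\jb\xi^{-3N-21},\qquad|\beta|\le N,
\end{equation}
and these derivatives are continuous.

\smallskip\noindent\textbf{Step 3. Positivity and uniqueness.}
By Step~1 and \eqref{eq:hsmall}, $f=f^a+h$ obeys \eqref{eq:back} with weight $9$ in place of $q$. Its negative part satisfies
\[
\ve\cD_0f^-\le2Q^+(f^+,f^-)-\nu_ff^- .
\]
By \eqref{eq:gainloss}, $\ve\frac d{dt}\|f^-\|_9^2\le C\|f^-\|_9^2$, so $f\ge0$. If $f+g$ is another solution in $L^\infty_{t,x}L^2_{10}$, then $\ve\cD_0g=2Q(f,g)+Q(g,g)$, and $|Q(g,g)|_9\le C|g|_9$ by \eqref{eq:bil}. Thus \eqref{eq:coer} and Gronwall's inequality give $g=0$.

\smallskip\noindent\textbf{Step 4. Uniform regularity.}
Since $t/\ve=1/\tau-1$, we can write $f^\ve=M[U^E]+I_0(1/\tau-1)+\ve W$, where
\[
W(t,\tau,x,\xi)=\sum_{j=1}^J\ve^{j-1}\big(F_j(t)+I_j(1/\tau-1)\big)+\ve^{-1}h(t).
\]
We now treat $t$ and $\tau$ as independent variables. By \eqref{eq:hsmall} and Remark~\ref{rem:inputs}, $W$ is admissible uniformly in $\ve$. For small $\ve$, the relation $\Pi M[U]=\Pi M[U^E]+\ve\Pi W$ defines a function $U(t,\tau,x)$ with $\|U-U^E\|_{C^N}\le C\ve$. Because $\Pi I_0=0$, it agrees with $U^\ve$ on the curve $\tau=\ve/(\ve+t)$. On this curve,
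\[
G^\ve=\ve\Big(W-\frac{M[U]-M[U^E]}\ve\Big)+\tau^2\cdot\tau^{-2}I_0(1/\tau-1).
\]
The coefficients of $\ve$ and of $\tau^2$ are admissible uniformly in $\ve$. By Remark~\ref{rem:inputs}, $f^\ve$ is $K$-regular with $K$ independent of $\ve$.

\smallskip\noindent\textbf{Step 5. All Knudsen numbers on a short interval.}
Steps 1--4 cover $\ve\le\ve_1$ for some $\ve_1>0$, and their conclusion persists when $T$ is decreased. For $\ve\in[\ve_1,1]$, use $f^a=f_0$ instead. Then \eqref{eq:coer}, Gronwall's inequality and the commutator argument of Step~1 give $\|h\|_{\mathcal X}\le C\|Z\|_{\mathcal Z}$, uniformly for these $\ve$ and for $T\le1$. Moreover $\|Z^a\|_{\mathcal Z}\le C\sqrt T$. For small $T$, the arguments of Steps 2 and 3 give a unique nonnegative solution $f^\ve=f_0+h$ with $\|h\|_{\mathcal X}\le C\sqrt T$, and $h$ is admissible. The moments of $f^\ve$ stay close to those of $f_0$. Hence $U^\ve$ is bounded in $C^N$ and $G^\ve/\ve$ is admissible, uniformly for $\ve\in[\ve_1,1]$. Taking $\Psi^2=0$ and enlarging $K$ completes the proof. \qed

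\section{Conclusion}\label{sec:con}

For smooth hard-sphere flows, the AP property can be obtained for the whole computation, including approximation, sampling and optimization. With the two-scale ansatz and the time-weighted loss, stochastic gradient descent moves from a global Maxwellian to a large solution of the nonlinear equation in a number of steps that does not depend on the Knudsen number. It also recovers the non-equilibrium part on its own scale.

The proof uses the smoothness of the flow, the heavy-tailed initialization and the time weight. It does not cover shocks, walls, the diffusive scaling or the unweighted loss, and we do not claim that the exponents are optimal.

\end{document}
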